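\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Hg}{\mathbb{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\MinM}{\mathrm{MinM}}
\newcommand{\MaxC}{\mathrm{MaxC}}
\newcommand{\aut}{\mathrm{aut}}
\newcommand{\Var}{\operatorname{Var}}

\title[Monochromatic subgraphs via blocks of bounded size]
{Minimizing Monochromatic Subgraphs of a Random Graph via Blocks of Bounded Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $F$ be a strictly 1-balanced graph on $r$ vertices, and take a binomial
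random graph on $n$ vertices in which the expected number of copies of $F$ is
asymptotic to $2^{r-1}\kappa n$. Dandi, Gamarnik and Zhu showed that the least
number of monochromatic copies of $F$ in a two-coloring of the vertices, divided
by $n$, converges in probability, and they found the asymptotics of the limit.
We give a short, self-contained proof of both results, correcting a sign in the
second: the limit is $\kappa-(1+o(1))\sqrt{(2\log 2)\kappa}$ as $r$ and $\kappa$
tend to infinity, at arbitrary relative rates. One interpolation compares the
random graph with disjoint hypergraphs of bounded order, and on these the problem
reduces to minimizing finitely many independent Poisson variables.
\end{abstract}

\maketitle

\section{Introduction}

The max-cut problem asks for a two-coloring of the vertices of a graph with as
few monochromatic edges as possible. For sparse random graphs, Bayati, Gamarnik
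and Tetali~\cite{BGT} proved that the optimum has a scaling limit, and Dembo,
Montanari and Sen~\cite{DMS} found its behavior for large average degree. Dandi,
Gamarnik and Zhu~\cite{DGZ} recently studied the problem in which edges are
replaced by copies of a fixed graph $F$. The purpose of this paper is to prove
their two theorems by a more elementary route.

A \emph{copy} of $F$ in a graph $G$ is a subgraph isomorphic to $F$. Given a
two-coloring of $V(G)$, a copy is \emph{monochromatic} if its vertices all have
one color. Write $\MinM(G,F)$ for the least possible number of monochromatic
copies and $\MaxC(G,F)$ for the greatest possible number of other copies. Let
$\aut(F)$ be the number of automorphisms of $F$, and put
\[
d_1(F)=\frac{|E(F)|}{|V(F)|-1}.
\]
The graph $F$ is \emph{strictly 1-balanced} if $d_1(F')<d_1(F)$ for each proper
subgraph $F'$ with at least two vertices. As usual, $\G(n,p)$ is the graph on
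$[n]=\{1,\dots,n\}$ whose edges appear independently with probability $p$.

The first theorem concerns the existence of the limit.

\begin{theorem}[{\cite[Theorem 1.1]{DGZ}}]\label{thm:existence}
Suppose that $F$ is strictly 1-balanced and has $r\ge2$ vertices and $s>0$ edges.
Fix $c>0$ and put $p=cn^{-1/d_1(F)}$. Then $\MinM(\G(n,p),F)/n$ converges in
probability, as $n\to\infty$, to a constant $m(F,c)$.
\end{theorem}

In~\cite{DGZ} this is deduced from the coupling theorem of Burghart, Heckel,
Kaufmann, M\"uller and Pasch~\cite{BHKMP} and the limit theorem for hypergraph
cuts of Zakharov and Shabanov~\cite{ZS}. We use neither. Instead we interpolate
directly between the copies of $F$ in $\G(n,p)$ and a disjoint union of Poisson
hypergraphs. The ingredients of this step are known. The interpolation method is
due to Guerra and Toninelli~\cite{GT}, and for sparse models to Franz and
Leone~\cite{FL}. The convexity argument in Lemma~\ref{lem:convex} is that
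of~\cite{BGT}; see~\cite{Z} for a recent Poisson version for hypergraph
two-colorability. The dependence between copies is handled by planting one copy,
as in the Chen--Stein method~\cite{BHJ,BSY}.

The second theorem, which is the main one, evaluates the limit in terms of
\[
\kappa=\frac{c^s}{2^{r-1}\aut(F)}.
\]

\begin{theorem}\label{thm:value}
For $F$ and $c$ as in Theorem~\ref{thm:existence},
\begin{equation}\label{eq:always}
\kappa-\sqrt{(2\log2)\kappa}\le m(F,c)\le\kappa .
\end{equation}
For every $\varepsilon>0$ there is an $R$, depending only on $\varepsilon$, such
that
\begin{equation}\label{eq:sharp}
m(F,c)\le\kappa-(1-\varepsilon)\sqrt{(2\log2)\kappa}
\qquad\text{whenever } r\ge R \text{ and } \kappa\ge R.
\end{equation}
In particular,
\begin{equation}\label{eq:main}
m(F,c)=\kappa-(1+o_r(1))\sqrt{(2\log2)\kappa}+o_c(c^{s/2}).
\end{equation}
\end{theorem}

Here $o_r(1)$ tends to zero as $r\to\infty$, uniformly in $F$ and $c$, and the
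last term refers to $c\to\infty$ with $F$ fixed. Formula~\eqref{eq:main} is
\cite[Theorem 1.2]{DGZ}, except that the square root is printed there with a plus
sign. That is a slip: it is ruled out by $m(F,c)\le\kappa$, and the minus sign is
still present in \cite[Proposition 3.2]{DGZ}. The bounds \eqref{eq:always} and
\eqref{eq:sharp} say a little more than \eqref{eq:main}, since they do not
prescribe the order of the two limits.

The proof in~\cite{DGZ} passes to a Gaussian spin glass by a theorem of
Sen~\cite{Sen}, controls the magnetization of the optimizer, and runs a second
moment computation over pairs of colorings, following~\cite{GJK}. Our observation
is that the interpolation behind Theorem~\ref{thm:existence} makes these steps
unnecessary. It bounds $m(F,c)$ from above by the expected optimum per vertex of
a Poisson hypergraph on $k$ vertices, for \emph{every} $k$, including $k$ much
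smaller than $r$. In that range a hyperedge lying in one side of a bisection
almost always equals that side, so different bisections are charged for different
hyperedges and their costs are essentially independent. Decorrelation at fixed
system size is how Derrida~\cite{Der} arrived at the random energy model. The
rigorous passage to that limit is usually made by a truncated second moment
argument; see \cite[Section 1.1]{KMW} for an account.

Apart from textbook facts such as the one-dimensional central limit theorem, we
use two classical results. One is Harris's inequality~\cite{Har}: increasing
functions of finitely many independent Bernoulli variables have nonnegative
covariance. The other is that the expected maximum $g_N$ of $N$ independent
standard normal variables satisfies $g_N\sim\sqrt{2\log N}$ as $N\to\infty$
\cite[Chapter 2]{BLM}.

\subsection*{Organization}
Section~\ref{sec:existence} carries out the interpolation and proves
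Theorem~\ref{thm:existence}, with $m(F,c)$ expressed as an infimum over block
sizes. Section~\ref{sec:reduction} bounds the optimum on one block from both
sides. Theorem~\ref{thm:value} is deduced in Section~\ref{sec:proof}.

\section{Limit existence}\label{sec:existence}

Throughout this section $F$ and $c$ are fixed. We write $G=\G(n,p)$ and
\[
q=p^s=c^sn^{1-r},\qquad \lambda=\frac{c^s}{\aut(F)}=2^{r-1}\kappa .
\]
A \emph{hypergraph} $H$ is a finite multiset of nonempty subsets of a finite
vertex set. Let $M(H)$ be the least number of monochromatic hyperedges, counted
with multiplicity, in a two-coloring of the vertices. A singleton is always
monochromatic.

For a finite nonempty set $B$, let $\pi_B$ be the law of the set
$\{v_1,\dots,v_r\}$, where the $v_i$ are independent and uniform in $B$.
Repetitions are allowed, so $|B|$ may be less than $r$. Let $\Hg_k$ be the
hypergraph on $[k]$ in which the multiplicities of the sets $e$ are independent
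Poisson variables with means $\lambda k\,\pi_{[k]}(e)$. We shall prove
Theorem~\ref{thm:existence} with
\begin{equation}\label{eq:inf}
m(F,c)=\inf_{k\ge1}a_k,\qquad\text{where}\quad
a_k=\frac{\E M(\Hg_k)}{k}\in[0,\lambda].
\end{equation}

We start with the cost of one more hyperedge. For a hypergraph $H$ on $[n]$ and
nonempty sets $e,B\subset[n]$, put
\[
D_e(H)=M(H+e)-M(H)\in\{0,1\},\qquad \phi_B(H)=\sum_e\pi_B(e)D_e(H).
\]

\begin{lemma}\label{lem:convex}
For every partition $\cB$ of $[n]$ we have
$n\,\phi_{[n]}(H)\le\sum_{B\in\cB}|B|\,\phi_B(H)$.
\end{lemma}

\begin{proof}
Call two vertices equivalent if each optimal coloring of $H$ gives them the same
color. We have $D_e(H)=0$ exactly when some optimal coloring uses both colors on
$e$. Thus $D_e(H)=1$ exactly when $e$ lies in one equivalence class, and
\[
\phi_B(H)=\sum_{C}\Bigl(\frac{|C\cap B|}{|B|}\Bigr)^r,
\]
where $C$ runs over the classes. For each $C$, apply the convexity of
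$x\mapsto x^r$ on $[0,1]$ with weights $|B|/n$.
\end{proof}

Let $\Gamma$ be the set of copies of $F$ in the complete graph on $[n]$. Each
$r$-set supports $r!/\aut(F)$ of them, so $q|\Gamma|\le\lambda n$. Call two
distinct copies \emph{neighbors} if they share an edge. For $\gamma\in\Gamma$,
let $\delta_n$ be the expected number of neighbors of $\gamma$ contained in
$G\cup\gamma$. By symmetry this does not depend on $\gamma$.

\begin{lemma}\label{lem:overlap}
$\delta_n\to0$ as $n\to\infty$.
\end{lemma}

\begin{proof}
A neighbor meets $\gamma$ in a proper subgraph with $v\ge2$ vertices and $j\ge1$
edges. There are boundedly many such subgraphs, and each contributes
$O(n^{r-v}p^{s-j})=O(n^{j/d_1(F)-(v-1)})$ to $\delta_n$. The exponent is negative
because $F$ is strictly 1-balanced.
\end{proof}

\begin{proposition}\label{prop:blocks}
Uniformly over partitions $\cB$ of $[n]$,
\[
\E\,\MinM(G,F)\le\sum_{B\in\cB}|B|\,a_{|B|}+o(n).
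\]
Moreover, $\E\,\MinM(G,F)=na_n+o(n)$.
\end{proposition}

\begin{proof}
For $t\in[0,1]$, let $T\subset\Gamma$ contain each copy independently with
probability $t$. Let $P$ be a hypergraph on $[n]$ with independent Poisson
multiplicities of means $(1-t)\lambda\sum_{B\in\cB}|B|\pi_B(e)$. Take $G$, $T$
and $P$ independent. Form $H(G,T)$ by adding to $P$ the hyperedge $V(\gamma)$ for
each $\gamma\in T$ with $\gamma\subset G$. Put $H_t=H(G,T)$ and
$\psi(t)=\E M(H_t)$. Since $M$ is additive over vertex-disjoint unions,
\[
\psi(0)=\sum_{B\in\cB}|B|\,a_{|B|},\qquad \psi(1)=\E\,\MinM(G,F).
\]

For a function $f$ of at most linear growth and a variable $\xi$ of mean $x$,
direct differentiation gives
\begin{equation}\label{eq:rules}
\frac{d}{dx}\E f(\xi)=
\begin{cases}
f(1)-f(0)&\text{if $\xi$ is Bernoulli},\\
\E[f(\xi+1)-f(\xi)]&\text{if $\xi$ is Poisson}.
\end{cases}
\end{equation}
Applying this to the finitely many variables that define $T$ and $P$, we get
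\begin{equation}\label{eq:derivative}
\psi'(t)=\sum_{\gamma\in\Gamma}
\E\Bigl[\mathbf 1_{\{\gamma\subset G\}}\,
D_{V(\gamma)}\bigl(H(G,T\setminus\{\gamma\})\bigr)\Bigr]
-\lambda\sum_{B\in\cB}|B|\,\E\phi_B(H_t).
\end{equation}

The event $\gamma\subset G$ has probability $q$, and conditioning on it amounts
to replacing $G$ by $G\cup\gamma$. Hence the term indexed by $\gamma$ equals
$q\,\E D_{V(\gamma)}(H(G\cup\gamma,T\setminus\{\gamma\}))$. The hypergraph in
this expression coincides with $H_t$ unless $\gamma\subset G$ or $G\cup\gamma$
contains a neighbor of $\gamma$. This exceptional event has probability at most
$q+\delta_n$. So, up to an error of at most $\lambda n(q+\delta_n)=o(n)$, the
first sum in \eqref{eq:derivative} is
\[
q\sum_{\gamma\in\Gamma}\E D_{V(\gamma)}(H_t)
=\lambda n\sum_{|e|=r}\frac{r!}{n^r}\,\E D_e(H_t)
=\lambda n\,\E\phi_{[n]}(H_t)+O(1).
\]
The last step holds because $\pi_{[n]}$ gives mass $r!/n^r$ to each $r$-set and
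total mass at most $r^2/n$ to smaller sets. Therefore, uniformly in $t$ and
$\cB$,
\[
\psi'(t)=\lambda\,\E\Bigl[n\,\phi_{[n]}(H_t)-\sum_{B\in\cB}|B|\,\phi_B(H_t)\Bigr]+o(n).
\]
The bracket is nonpositive by Lemma~\ref{lem:convex}, and it vanishes when
$\cB=\{[n]\}$. Integrating over $t$ proves both claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:existence}]
Fix $k$, and partition $[n]$ into blocks of size $k$ and at most one smaller
block. The first claim of Proposition~\ref{prop:blocks} gives
$\limsup_n\E\,\MinM(G,F)/n\le a_k$. The second gives
$\liminf_n\E\,\MinM(G,F)/n\ge\inf_k a_k$. So the normalized mean converges to the
constant in \eqref{eq:inf}.

The total number of copies of $F$ in $G$ is $Z=\MinM(G,F)+\MaxC(G,F)$. Both
summands are increasing functions of the edge set, so their covariance is
nonnegative by Harris's inequality. Since edge-disjoint copies appear
independently,
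\[
\Var\MinM(G,F)\le\Var Z\le q|\Gamma|(1+\delta_n)=O(n).
\]
Chebyshev's inequality finishes the proof.
\end{proof}

\section{Reduction to independent Poisson variables}\label{sec:reduction}

By \eqref{eq:inf}, it remains to estimate $a_k$. Let $X_\sigma$ be the number of
monochromatic hyperedges of $\Hg_k$ under a coloring $\sigma$. If $\sigma$ gives
one color to a fraction $x$ of the vertices, then $X_\sigma$ is Poisson with mean
\begin{equation}\label{eq:mean}
\lambda k\bigl(x^r+(1-x)^r\bigr)\ge\lambda k\,2^{1-r}=\kappa k,
\end{equation}
and equality holds for $x=1/2$. The lower bound is the usual first moment
estimate.

\begin{lemma}\label{lem:lower}
For every $k\ge1$ we have $a_k\ge\kappa-\sqrt{(2\log2)\kappa}$.
\end{lemma}

\begin{proof}
For $\beta>0$, Jensen's inequality and \eqref{eq:mean} give
\[
\exp(-\beta ka_k)\le\sum_\sigma\E\exp(-\beta X_\sigma)
\le2^k\exp\bigl(-\kappa k(1-\mathrm e^{-\beta})\bigr).
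\]
As $1-\mathrm e^{-\beta}\ge\beta-\beta^2/2$, it follows that
$a_k\ge\kappa-\kappa\beta/2-(\log2)/\beta$. Take $\beta=\sqrt{(2\log2)/\kappa}$.
\end{proof}

For the upper bound we choose a bisection by looking only at the hyperedges that
contain exactly half of the vertices.

\begin{lemma}\label{lem:upper}
Let $k=2\ell$ and $N=\frac12\binom{k}{\ell}$. Let $\theta$ be the probability
that $r$ independent uniform elements of $[\ell]$ cover $[\ell]$. If
$Y_1,\dots,Y_N$ are independent Poisson variables of mean $\mu=\theta\kappa k$,
then
\[
a_k\le\kappa-\frac1k\,\E\max_{i\le N}(\mu-Y_i).
\]
\end{lemma}

\begin{proof}
List the $N$ unordered partitions of $[k]$ into two sets of size $\ell$. Let
$Y_i$ count the hyperedges of $\Hg_k$ that \emph{equal} a side of the $i$th
partition, and let $W_i$ count those that are proper subsets of a side. Coloring
the two sides differently produces $Y_i+W_i$ monochromatic hyperedges.

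Each $\ell$-set has $\pi_{[k]}$-mass $2^{-r}\theta$ and is a side of exactly one
partition. Hence the $Y_i$ are independent Poisson variables of mean $\mu$, and
$\E W_i=\kappa k-\mu$ by the equality case of \eqref{eq:mean}. Let $I$ be the
first index minimizing $Y_i$. The $W_i$ involve only sets of size less than
$\ell$, so $I$ is independent of them. Therefore
\[
ka_k\le\E Y_I+\E W_I=\E\min_{i\le N}Y_i+\kappa k-\mu.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:value}}\label{sec:proof}

The bounds \eqref{eq:always} follow from \eqref{eq:inf}, Lemma~\ref{lem:lower},
and Lemma~\ref{lem:upper} with $k=2$, for which $N=1$.

To prove \eqref{eq:sharp}, note that $2^{k-1}/(k+1)\le N\le2^k$ in
Lemma~\ref{lem:upper}, so $g_N/\sqrt k\to\sqrt{2\log2}$ as $k\to\infty$. Fix
$k=2\ell$, depending only on $\varepsilon$, with
$g_N/\sqrt k>(1-\varepsilon)\sqrt{2\log2}$. For $r\ge\ell$,
Lemma~\ref{lem:upper} and \eqref{eq:inf} give
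\begin{equation}\label{eq:final}
\frac{\kappa-m(F,c)}{\sqrt\kappa}\ge
\sqrt{\frac\theta k}\;\E\max_{i\le N}\frac{\mu-Y_i}{\sqrt\mu}.
\end{equation}
The right side depends only on $r$ and $\kappa$. Let $\min(r,\kappa)\to\infty$.
Then $1-\theta\le\ell(1-1/\ell)^r\to0$, and so $\mu\to\infty$. By the central
limit theorem, each of the $N$ independent variables $(\mu-Y_i)/\sqrt\mu$
converges in law to a standard normal. Their maximum has second moment at most
the fixed number $N$, so its mean converges to $g_N$. The right side of
\eqref{eq:final} thus tends to $g_N/\sqrt k$, which proves \eqref{eq:sharp}.

It remains to put these bounds in the form \eqref{eq:main}. By \eqref{eq:inf},
the ratio $u=(\kappa-m(F,c))/\sqrt{(2\log2)\kappa}$ depends only on $r$ and
$\kappa$. We have shown that $0\le u\le1$ and that
$b_r=\liminf_{\kappa\to\infty}u$ tends to $1$ as $r\to\infty$. Write
$u=\max(u,b_r)-(b_r-u)_+$. The first term lies in $[b_r,1]$, so it is $1+o_r(1)$.
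The second tends to zero as $c\to\infty$ with $F$ fixed, and
$\sqrt\kappa\le c^{s/2}$. This gives \eqref{eq:main}.\qed

\begin{remark}
The term $o_r(1)$ in \eqref{eq:main} can even be taken to be $b_r-1$, which does
not depend on $c$, because $u$ converges as $\kappa\to\infty$ for each fixed $r$.
This is not needed above, but here is a proof by the Taylor expansion argument
of~\cite{DMS,Sen}.

Fix $r$, $k$, $\beta>0$ and $\lambda'>\lambda>0$. For real weights $w=(w_e)$ on
the nonempty subsets of $[k]$, let $w(\sigma)$ be the total weight of the sets
that are monochromatic under $\sigma$. The function
$\Phi(w)=-\beta^{-1}\log\sum_\sigma\exp(-\beta w(\sigma))$ satisfies
$0\le\min_\sigma w(\sigma)-\Phi(w)\le k/\beta$. Its derivative
$x_e=\partial_e\Phi$ is the probability that $e$ is monochromatic when $\sigma$
is drawn proportionally to $\exp(-\beta w(\sigma))$. Hence
$\sum_e\pi_{[k]}(e)x_e\ge2^{1-r}$ as in \eqref{eq:mean}, and
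$|\partial_e^3\Phi|=\beta^2x_e(1-x_e)|1-2x_e|\le\beta^2$.

Take $w_e=\xi_e/\sqrt\lambda+\xi'_e/\sqrt{\lambda'}$, with independent Poisson
variables $\xi_e$ and $\xi'_e$ of means $(1-t)\lambda k\pi_{[k]}(e)$ and
$t\lambda'k\pi_{[k]}(e)$. Differentiate using \eqref{eq:rules} and expand each
increment of $\Phi$ to second order. The quadratic terms cancel, leaving
\[
\frac1k\frac{d}{dt}\E\Phi(w)\ge
2^{1-r}\bigl(\sqrt{\lambda'}-\sqrt\lambda\bigr)-\frac{\beta^2}{\sqrt\lambda}.
\]
Integrate over $t\in[0,1]$ and choose $\beta=\lambda^{1/6}$. Showing the
dependence of $a_k$ on $\lambda$, we obtain
\[
\frac{2^{1-r}\lambda'-a_k(\lambda')}{\sqrt{\lambda'}}\le
\frac{2^{1-r}\lambda-a_k(\lambda)}{\sqrt\lambda}+2\lambda^{-1/6}.
\]
Taking suprema over $k$ turns the two fractions into the same constant multiple
of $u$, evaluated at $\lambda'$ and at $\lambda$. Letting $\lambda'\to\infty$ and
then $\lambda\to\infty$ gives $\limsup u\le\liminf u$, as claimed.
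\end{remark}

\end{document}
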